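# A Short Proof of Exponential Stability and Optimal Resource Allocation for the G-SEIV Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short, self-contained proof of the stability theorem of Nowzari, Preciado, and Pappas for the mean-field *Generalized Susceptible-Exposed-Infected-Vigilant (G-SEIV)* model, with positive heterogeneous rates on a strongly connected digraph. For $k>0$, the disease-free equilibrium is globally exponentially stable, with the infection decaying at rate $k$, if and only if the linearized infection dynamics have spectral abscissa at most $-k$. Both directions follow from one scalar differential identity, and the endpoint rate is included. The argument also repairs a sign error in the original proof. The rate $k$ must refer to the infection, since the healthy states can converge more slowly, and we determine exactly which rates hold for the whole state. For costs that are posynomial in suitable variables, the one matrix lemma we use also yields the authors' geometric programs for resource allocation.

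## I. Introduction

Spectral methods for containing an epidemic on a network spend resources to push an eigenvalue to the left. They are justified when that eigenvalue, computed at the disease-free equilibrium, also governs outbreaks that start far from it. For the G-SEIV model this is the central result of Nowzari, Preciado, and Pappas [1, Proposition III.1], and their allocation theorems are built on it.

The proof in [1] changes coordinates, bounds a $3N$-dimensional system by its linearization, and cites a linearization theorem for the converse. The bound fails when a node is more susceptible than it is at equilibrium (Remark III.4). The same sign condition limits the method of Shuai and van den Driessche [2], which builds a linear Lyapunov function from a Perron eigenvector.

The closest argument we know that overcomes this obstacle is due to Ottaviano, Sensi, and Sottile [3, Theorem 5], for a related model with vaccination. They wait until the excess susceptibility is below a tolerance and compare the infection with a perturbed linear system. They then bound the susceptible states from below by a further comparison, send the tolerance to zero, and invoke a separate local stability theorem. Their conclusion is global asymptotic stability, without a rate.

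We use a Perron weighting, as in [2], and the one-sided inequality for the susceptible states with which [3] begins. The simplification is to *integrate* the excess susceptibility instead of waiting for it to become small. It is at most $e^{-\mu t}$ for an explicit $\mu>0$, so a weighted total $W$ of the infection obeys
$$\dot W\le(\lambda_1+ce^{-\mu t})W .$$
The nonlinearity therefore costs only the factor $e^{c/\mu}$ and leaves the exponent unchanged. The underlying principle on integrable perturbations is classical [4].

The contributions of this paper are the following.

1. We prove both directions of the stability theorem from one identity for $\dot W$. No vector comparison principle, perturbed matrix, invariance principle, or linearization theorem is needed.
2. We determine exactly which exponential rates hold for the whole state.
3. We derive the three allocation theorems of [1] from the same matrix lemma, which we prove. The programs and their changes of variables are those of [1], following [5]. The saving here is a short proof of the Schur complement lemma of [1], without Perron complements.

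Section II recalls the model. Section III states the stability theorem and the allocation problems, which Section IV solves. Section V concludes, and the Appendix contains the stability proof.

### Notation and Preliminaries

Vector inequalities and absolute values are entrywise, $\|\cdot\|$ is the $\ell^1$ norm, and $\mathbf I$ is the identity matrix. We write $\lambda_1(M)$ for the largest real part of an eigenvalue of $M$. A matrix is *Metzler* if its off-diagonal entries are nonnegative. It is then *irreducible* if every index can be reached from every other by steps $l\to m$ with $M_{lm}>0$.

The only matrix fact we need is the following form of the Perron–Frobenius and Collatz–Wielandt theorems. The proof is a version of Wielandt's [6].

**Lemma I.1** *If $M$ is an irreducible Metzler matrix, there are $z,w>0$ with $Mz=\lambda_1(M)z$ and $w^TM=\lambda_1(M)w^T$. Moreover, for real $\alpha$,*
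$$\lambda_1(M)\le\alpha\iff Mu\le\alpha u\ \text{ for some }u>0. \tag{1}$$

*Proof:* After adding a multiple of $\mathbf I$, assume $M\ge0$. Then $P=e^M$ commutes with $M$ and, by irreducibility, has positive entries. The pairs $(r,z)$ with $z\ge0$, $\|z\|=1$, and $Mz\le rz$ form a nonempty closed set on which $r\ge0$. By compactness, one of them has least $r$.

If $rz-Mz\ne0$, then $rPz-MPz=P(rz-Mz)>0$, so $Pz/\|Pz\|$ admits a smaller $r$. Hence $Mz=rz$ and $z=e^{-r}Pz>0$. For any complex left eigenvector $\xi$ with eigenvalue $\nu$,
$$|\nu|\,|\xi|^Tz\le|\xi|^TMz=r|\xi|^Tz,$$
so $r=\lambda_1(M)$. The same argument for $M^T$ gives $w$. For (1), take $u=z$ in one direction and multiply by $w^T$ in the other. ■

## II. Model description

Throughout, the contact digraph has $N$ nodes, is strongly connected, and has at least one edge. Its adjacency matrix $A=[a_{ij}]\ge0$ may be weighted, and $a_{ij}>0$ means that $j$ can infect $i$. All rates $\beta_i^E,\beta_i^I,\varepsilon_i,\delta_i,\theta_i,\gamma_i$ are positive. The mean-field G-SEIV model of [1] is
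$$\begin{aligned}
\dot p_i^S&=\gamma_ip_i^V-\theta_ip_i^S-p_i^SF_i, &\qquad \dot p_i^E&=p_i^SF_i-\varepsilon_ip_i^E,\\
\dot p_i^V&=\delta_ip_i^I+\theta_ip_i^S-\gamma_ip_i^V, & \dot p_i^I&=\varepsilon_ip_i^E-\delta_ip_i^I,
\end{aligned}\tag{2}$$
where $F_i\triangleq\sum_ja_{ij}(\beta_i^Ep_j^E+\beta_i^Ip_j^I)$.

The four states of each node are probabilities: they are nonnegative and sum to one. The flow preserves this, because the four derivatives sum to zero and each is nonnegative where its own state vanishes. All solutions below lie in this compact set, and so exist for all $t\ge0$.

## III. Problem formulation

An allocation is a choice of $\mathcal P=\{\theta,\delta,\beta^E,\beta^I\}$ within positive bounds
$$(\underline\theta_i,\underline\delta_i,\underline\beta_i^E,\underline\beta_i^I)\le(\theta_i,\delta_i,\beta_i^E,\beta_i^I)\le(\overline\theta_i,\overline\delta_i,\overline\beta_i^E,\overline\beta_i^I). \tag{3}$$
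The rates $\varepsilon_i,\gamma_i$ are fixed. The cost of an allocation is
$$J\triangleq\sum_i\big[f_i(\theta_i)+g_i(\delta_i)+h_i^E(\beta_i^E)+h_i^I(\beta_i^I)\big].$$
Here $f_i,g_i$ are nondecreasing, $h_i^E,h_i^I$ are nonincreasing, and each vanishes at the cheap end of its range. We first identify what an allocation should optimize.

### A. Analysis of disease-free equilibria

Let
$$\mu_i\triangleq\theta_i+\gamma_i,\qquad \mu\triangleq\min_i\mu_i,\qquad \tau_i\triangleq\gamma_i/\mu_i .$$
At the disease-free equilibrium, $p_i^S=\tau_i$ and $p_i^E=p_i^I=0$. The deviation from it is determined by the infection $x\triangleq(p^E,p^I)\in\mathbb R^{2N}_{\ge0}$ and the excess susceptibility $y\triangleq p^S-\tau$. The equilibrium is *globally exponentially stable* if there are $K,\kappa>0$ such that every solution satisfies
$$\|x(t)\|+\|y(t)\|\le Ke^{-\kappa t}\big(\|x(0)\|+\|y(0)\|\big),\qquad t\ge0. \tag{4}$$

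Let $T,B^E,B^I,D,E$ be the diagonal matrices formed from $\tau,\beta^E,\beta^I,\delta,\varepsilon$. Writing $p_i^S=\tau_i+y_i$ in (2) gives
$$\dot x=Qx+\begin{bmatrix}(y_iF_i)_{i=1}^N\\0\end{bmatrix},\qquad 
Q\triangleq\begin{bmatrix}TB^EA-E&TB^IA\\E&-D\end{bmatrix}. \tag{5}$$
The Metzler matrix $Q$ is irreducible. Indeed, the first $N$ indices reach one another by strong connectivity. Index $N+j$ leads to $j$, and it is reached from any $i$ with $a_{ij}>0$, of which there is at least one.

**Proposition III.1 (Stability theorem)** *Under the assumptions of Section II, the following are equivalent for each $k>0$.*

*(i) $\lambda_1(Q)\le-k$.*

*(ii) The disease-free equilibrium is globally exponentially stable, and there is $K$ such that every solution satisfies $\|x(t)\|\le Ke^{-kt}\|x(0)\|$ for all $t\ge0$.*

*(iii) Some solution with $x(0)\ne0$ satisfies $\|x(t)\|=O(e^{-kt})$.*

*When they hold, (4) holds for every $\kappa$ with*
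$$0<\kappa\le\min\{k,\mu\},\qquad \kappa<\max\{k,\mu\}. \tag{6}$$
*In particular, the equilibrium is globally exponentially stable if and only if $\lambda_1(Q)<0$.*

*Proof:* See Appendix A. ■

The equivalence of (i) and (ii) is [1, Proposition III.1], where $k$ is the rate at which the disease is eradicated. The next result shows that our rates for the whole state cannot be improved.

**Corollary III.2 (Rates for the whole state)** *Let $\kappa>0$. Estimate (4) holds for some $K$ if and only if (6) holds with $k=-\lambda_1(Q)$.*

*Proof:* See Appendix B. ■

**Remark III.3 (Meaning of the rate)** The statement in [1] would be false if $k$ were read as the rate in (4). Multiplying all $\theta_i,\gamma_i$ by a small constant leaves $Q$ unchanged and makes $\mu$ arbitrarily small. By Corollary III.2, Proposition III.1 gives this stronger reading in every case in which it is true. •

**Remark III.4 (Sign of the nonlinear term)** The term $y_iF_i$ in (5) is the quantity $H_i^E$ of [1, (19)]. It is rewritten in [1, (22)] with the constant $\theta_i/(\theta_i+\gamma_i)$ omitted, which makes it appear nonpositive. In fact it is positive whenever $p_i^S>\tau_i$ and $F_i>0$, so the linearization does not bound the vector field. •

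Proposition III.1 justifies the three problems posed in [1].

**Problem III.5 (Budget-constrained allocation)** Given $C>0$, minimize $\lambda_1(Q)$ subject to (3) and $J\le C$.

**Problem III.6 (Rate-constrained allocation)** Given $k>0$, minimize $J$ subject to (3) and $\lambda_1(Q)\le-k$.

**Problem III.7 (Eradication allocation)** Find the infimum of $J$ subject to (3) and $\lambda_1(Q)<0$.

## IV. A convex optimization framework

### A. Geometric programming

A *monomial* in positive variables is a positive constant times a product of real powers of them. A *posynomial* is a sum of monomials. A geometric program (GP) minimizes a posynomial under constraints of the form posynomial $\le$ monomial. It becomes convex in logarithmic variables [7].

### B. Optimal resource allocation

Following [1], let $\phi\triangleq\max_i\max\{\varepsilon_i,\overline\delta_i\}$ and $\widetilde\delta_i\triangleq\phi-\delta_i$. The substitution
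$$\theta_i=\gamma_i(1-\tau_i)/\tau_i,\qquad\delta_i=\phi-\widetilde\delta_i \tag{7}$$
is a bijection between (3) and the box
$$\frac{\gamma_i}{\overline\theta_i+\gamma_i}\le\tau_i\le\frac{\gamma_i}{\underline\theta_i+\gamma_i},\qquad
\phi-\overline\delta_i\le\widetilde\delta_i\le\phi-\underline\delta_i,\qquad \beta_i^E,\beta_i^I\text{ as in (3)}. \tag{8}$$

**Assumption 1** *Up to additive constants, $f_i,g_i,h_i^E,h_i^I$ are posynomials in $\tau_i,\widetilde\delta_i,\beta_i^E,\beta_i^I$, respectively.*

The condition on $h_i^E,h_i^I$ is implicit in [1]. Additive constants are absorbed in the budget or dropped from the objective.

**Theorem IV.1 (Budget-constrained problem [1, Theorem IV.3])** *Under Assumption 1, consider the GP that minimizes $\lambda$ over $\lambda$ and $\{\beta_i^E,\beta_i^I,\widetilde\delta_i,\tau_i,u_i,v_i\}_{i=1}^N$, subject to (8), $J\le C$, and, for all $i$,*
$$\begin{aligned}
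\textstyle\sum_ja_{ij}\tau_i(\beta_i^Eu_j+\beta_i^Iv_j)+(\phi-\varepsilon_i)u_i&\le\lambda u_i,\\
\varepsilon_iu_i+\widetilde\delta_iv_i&\le\lambda v_i.
\end{aligned}\tag{9}$$
*Through (7), its minimizers give exactly the solutions of Problem III.5. These have $\lambda_1(Q)=\lambda^*-\phi$, where $\lambda^*$ is the optimal value.*

*Proof:* The program is a GP because $\phi\ge\varepsilon_i$. With $z=(u,v)>0$, the constraints (9) read $Qz\le(\lambda-\phi)z$, and they force $\lambda>0$. By (1), for a fixed allocation they can be met exactly when $\lambda\ge\lambda_1(Q)+\phi$. Minimizing $\lambda$ therefore minimizes $\lambda_1(Q)$ over the same allocations. ■

**Remark IV.2** If $\phi=\overline\delta_i$, then (8) contains the value $\widetilde\delta_i=0$. The equivalence just proved covers this value, but a GP variable never needs to take it. If $g_i$ is constant, fix $\delta_i=\overline\delta_i$, which only relaxes (9). Otherwise $g_i$ is nonconstant and nonincreasing in $\widetilde\delta_i$, so it has a negative exponent, and the endpoint has infinite cost. •

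**Theorem IV.3 (Rate-constrained problem [1, Theorem IV.5])** *Under Assumption 1 and for $0<k<\phi$, Problem III.6 is equivalent, through (7), to the GP that minimizes $J$ subject to (8) and (9) with $\lambda=\phi-k$. For $k\ge\phi$ the problem is infeasible.*

*Proof:* By (1), the constraints (9) with $\lambda=\phi-k$ can be met exactly when $\lambda_1(Q)\le-k$. They cannot be met when $\lambda\le0$. ■

For the eradication problem, the variables $v_i$ can be eliminated.

**Lemma IV.4** *Let $R\triangleq T(B^EA+B^IAD^{-1}E)-E$. Then $\lambda_1(R)$ and $\lambda_1(Q)$ have the same sign.*

*Proof:* The matrix $R$ is irreducible and Metzler. By Lemma I.1, choose $u,w>0$ with $Ru=\lambda_1(R)u$ and $w^TQ=\lambda_1(Q)w^T$. The positive vector $z=(u,D^{-1}Eu)$ satisfies $Qz=(Ru,0)$. Hence $\lambda_1(Q)\,w^Tz=\lambda_1(R)\sum_{i=1}^Nw_iu_i$. ■

**Theorem IV.5 (Eradication problem [1, Theorem IV.7])** *Suppose Assumption 1 holds with $\delta_i$ in place of $\widetilde\delta_i$. For $0<\overline k<\phi$, consider the GP that minimizes $J$ over $\{\beta_i^E,\beta_i^I,\delta_i,\tau_i,u_i\}_{i=1}^N$, subject to the bounds on these variables in (3) and (8) and, for all $i$,*
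$$\sum_ja_{ij}\tau_iu_j\Big(\beta_i^E+\frac{\varepsilon_j}{\delta_j}\beta_i^I\Big)+(\phi-\varepsilon_i)u_i\le(\phi-\overline k)u_i .$$
*Every feasible allocation has $\lambda_1(Q)<0$, and the optimal value tends to the infimum in Problem III.7 as $\overline k\downarrow0$.*

*Proof:* The displayed constraints read $Ru\le-\overline ku$, so by (1) they can be met exactly when $\lambda_1(R)\le-\overline k$. As $\overline k\downarrow0$, these sets of allocations increase to $\{\lambda_1(R)<0\}$, which is $\{\lambda_1(Q)<0\}$ by Lemma IV.4. ■

## V. Conclusions

The G-SEIV dynamics are not bounded by their linearization, but the excess growth rate of the weighted infection is integrable in time. With positive rates on a strongly connected graph, this gives the stability theorem of [1] at its exact rate, and the same identity gives the converse. The argument relies on there being a single vigilant state, which makes the equation for each $y_i$ scalar. It does not address the conjecture of [8, Remark IV.3] for models with several vigilant states.

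## Appendix

### A. Proof of Proposition III.1

Write $\lambda_1=\lambda_1(Q)$. By Lemma I.1, choose $w>0$ with $w^TQ=\lambda_1w^T$, and set $W\triangleq w^Tx$. Since $x\ge0$, $W$ lies between two fixed positive multiples of $\|x\|$. By (5),
$$\dot W=\lambda_1W+\sum_{i=1}^Nw_iF_i\,y_i. \tag{10}$$
Eliminating $p_i^V$ from the equation for $p_i^S$ gives $\dot y_i=-\mu_iy_i-G_i$, where $G_i\triangleq\gamma_i(p_i^E+p_i^I)+p_i^SF_i\ge0$. Thus
$$y_i(t)=e^{-\mu_it}y_i(0)-\int_0^te^{-\mu_i(t-s)}G_i(s)\,ds. \tag{11}$$
Each $F_i\ge0$ is linear in $x$, and $p_i^S\le1$. So there is a constant $c$, independent of the solution, with $\sum_iw_iF_i\le cW$ and $\sum_iG_i\le cW$.

If a solution satisfies $W(t)\le Le^{-kt}$ for all $t\ge0$, and $\kappa$ satisfies (6), then (11) gives
$$e^{\kappa t}\|y(t)\|\le\|y(0)\|+cL\int_0^te^{-(\mu-\kappa)(t-s)}e^{-(k-\kappa)s}\,ds\le\|y(0)\|+\frac{cL}{\max\{k,\mu\}-\kappa}. \tag{12}$$
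The last step bounds the exponential with the smaller rate by $1$ and integrates the other.

*(i) ⇒ (ii).* By (11), $y_i(t)\le e^{-\mu t}$. Hence (10) gives $\dot W\le(\lambda_1+ce^{-\mu t})W$, and therefore
$$W(t)\le e^{c/\mu}e^{\lambda_1t}W(0)\le e^{c/\mu}e^{-kt}W(0).$$
This is the required bound on $x$. Together with (12) for $L=e^{c/\mu}W(0)$, it gives (4) for every $\kappa$ in (6).

*(ii) ⇒ (iii).* Take any solution with $x(0)\ne0$.

*(iii) ⇒ (i).* Along the given solution, (12) shows that $Y\triangleq\int_0^\infty\|y\|\,dt$ is finite. Now (10) gives $\dot W\ge(\lambda_1-c\|y\|)W$, and therefore
$$W(t)\ge e^{-cY}e^{\lambda_1t}W(0). \tag{13}$$
Since $W(0)>0$ and $W(t)=O(e^{-kt})$, we conclude that $\lambda_1\le-k$. ■

### B. Proof of Corollary III.2

This part is not used elsewhere in the proofs. Sufficiency is Proposition III.1 with $k=-\lambda_1$.

Conversely, suppose (4) holds. Then $\kappa\le-\lambda_1$ by the implication (iii) ⇒ (i). Solutions with $x=0$ have $y_i(t)=e^{-\mu_it}y_i(0)$, so $\kappa\le\mu$. It remains to exclude the case $\kappa=\mu=-\lambda_1$.

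In that case, take a solution with $x(0)\ne0$ and let $X(t)\triangleq\int_0^te^{\mu s}x(s)\,ds\ge0$. Choose $i$ with $\mu_i=\mu$. Since $e^{\mu t}y_i(t)$ is bounded and $G_i\ge\gamma_ip_i^E$, (11) shows that $X_i$ is bounded.

By (4) and (5),
$$\frac{d}{dt}\big(e^{\mu t}x\big)=(Q+\mu\mathbf I)e^{\mu t}x+O(e^{-\mu t}).$$
As $e^{\mu t}x$ is bounded, integration shows that $(Q+\mu\mathbf I)X$ is bounded. The off-diagonal terms in each row are nonnegative, so if $X_l$ is bounded and $Q_{lm}>0$, then $X_m$ is bounded. By irreducibility, all of $X$ is bounded. But (13) gives $w^TX(t)\ge e^{-cY}W(0)\,t$, a contradiction. ■
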